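# Average-Reward Reinforcement Learning without the Logarithm: Few Re-Solves Attain the Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization along a single trajectory of an unknown weakly communicating Markov decision process with $S$ states, $A$ actions, and bias span less than $H$. The $\Omega(\sqrt{HSAT})$ lower bound for this problem has so far been matched only up to logarithmic factors. Given $H$ and the horizon $T$, our polynomial-time algorithm has expected regret $O(\sqrt{HSAT}+HS^2A\log^6T)$. This determines the minimax regret up to a universal constant once $T\ge HS^3A\log^{12}T$, both for bounded span and for bounded diameter. The algorithm re-solves its planning problem in only $O(SA\log(SH\log T))$ rounds and freezes a deterministic policy in between. For long horizons, this number of policy changes is also optimal.

## 1 Introduction

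Picture a controller that runs the cooling system of a data center. Each action changes the temperature, and the temperature determines what later actions achieve. The dynamics are unknown, and the plant cannot be restarted after a mistake. Every new control rule must also be validated before use. The operator therefore wants to lose little reward and to deploy few rules.

The standard model for such a task is average-reward reinforcement learning. A learner acts for $T$ rounds in an unknown Markov decision process (MDP), and its regret is

$$\mathrm{Reg}(T)=Tg-\mathbb E\Big[\sum_{t=1}^T R_t\Big],$$

where $g$ is the optimal long-run reward per round.

Jaksch, Ortner and Auer (2010) proved a lower bound of order $\sqrt{DSAT}$ for MDPs of diameter $D$. Later work replaced $D$ by the smaller bias span and reduced the gap between the upper and lower bounds to a logarithmic factor. Such gaps have been closed for bandits (Audibert and Bubeck, 2009) and, recently, for episodic MDPs (Zamir, Boone, Zurek and Chen, 2026). To our knowledge, the average-reward gap has remained open. We close it here.

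### 1.1 Main contributions

**The minimax rate.** Previous work leaves the following picture.

- **O1.** The best upper bounds exceed $\sqrt{HSAT}$ by a factor that grows with $T$.
- **O2.** The algorithms attaining them re-plan whenever a visit count doubles, which gives $O(SA\log T)$ policy changes.

We improve both, as summarized in Table 1.

- **R1.** Expected regret $O(\sqrt{HSAT}+HS^2A\log^6T)$ is attainable, with no dependence on the diameter or on mixing times.
- **R2.** The same algorithm changes its policy $O(SA\log(SH\log T))$ times. For long horizons, $\Omega(SA\log\log T)$ changes of a deterministic policy are necessary.

*Table 1: Expected regret and policy changes.*

| Algorithm | Leading regret term | Policy changes | Needs $H$ |
|---|---|---|---|
| UCRL2 (Jaksch et al., 2010) | $DS\sqrt{AT\log T}$ | $O(SA\log T)$ | no |
| PMEVI-DT (Boone and Zhang, 2024) | $\sqrt{HSAT\log T}$ | $O(SA\log T)$ | no |
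| FOCUS (Zamir, Zurek and Chen, 2026) | $\sqrt{HSAT}\,\mathrm{polylog}\,T$ | $O(SA\log T)$ | optional |
| This work | $\sqrt{HSAT}$ | $O(SA\log(SH\log T))$ | yes |
| Lower bounds, large $T$ | $\sqrt{HSAT}$ | $\Omega(SA\log\log T)$ | |

Our lower-order term matches that of FOCUS with known $H$, up to logarithms. We do not address unknown $H$, high-probability bounds, or variance-dependent bounds.

**Infrequent re-solving with an unknown kernel.** Our starting point is the work of Z. Chen (2026) on resource allocation with an endogenous Markov state and a known transition kernel. That work freezes each computed policy for a long epoch. It spaces $O(\log\log T)$ re-solves so that the costs of stale information form a convergent series, and hence no $\log\log T$ factor enters the regret.

We run such a schedule on the visit count of each state-action pair. The errors that destroy optimism then also need to be summed only over the re-solving points, where they form a second convergent series.

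**State-dependent exploration.** Chen also shows that an endogenous state can trap a re-solving policy in a place where its plan is poor. A statistical form of this trap is our main obstacle (Section 2.2). To avoid it, we plan at several exploration levels and let each state select its own. A shared budget limits how many states may use high levels.

### 1.2 Related work

One line of work sharpens optimistic planning for the average reward. Bartlett and Tewari (2009) introduced span-dependent bounds, and Fruit et al. (2018) made them tractable by clipping. Zhang and Ji (2019) reached the minimax rate up to logarithms, and Boone and Zhang (2024) did so efficiently. We take clipped, discounted value iteration from Hong et al. (2025) and Zamir, Zurek and Chen (2026). The idea of a monotone variance bonus comes from Zhang, Ji and Du (2021).

A second line removes logarithms. From the MOSS algorithm of Audibert and Bubeck (2009), we take the idea of letting optimism fail and bounding the expected shortfall. The closest result to ours is the episodic one of Zamir, Boone, Zurek and Chen (2026). Zurek and Chen (2026) determine the sample complexity of finding a near-optimal average-reward policy up to constants.

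**Limited adaptivity.** Doubly logarithmic schedules appear for bandits in Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Dong et al. (2020). They appear for revenue management in Bumpensanti and Wang (2020), and for episodic MDPs in Qiao et al. (2022) and Zhang et al. (2022). Our lower bound on policy changes adapts the arguments of Simchi-Levi and Xu (2019) and Qiao et al. (2022).

## 2 Model and benchmark

There are $S$ states, $A\ge2$ actions, $n=SA$ pairs $z=(s,a)$, and $T\ge2$ rounds. In round $t$, the learner plays a pair $z_t=(s_t,a_t)$ and observes $(R_t,s_{t+1})$, with $R_t\in[0,1]$. The law of this outcome is unknown and depends only on $z_t$. Its mean reward is $r(z_t)$ and its next-state law is $P_{z_t}$. The initial state is arbitrary.

For a function $f$ on states, $P_zf$ and $\mathrm{Var}_zf$ are its mean and variance under $P_z$, and $\mathrm{sp}(f)=\max f-\min f$. When $z$ and $s$ appear together, $s$ is the state of $z$. The letter $C$ denotes universal constants.

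### 2.1 The stationary benchmark

**Assumption 2.1 (Bounded span).** There are $g\in\mathbb R$ and a function $h$ such that

$$g+h(s)=\max_a\{r(s,a)+P_{s,a}h\}\quad\text{for all }s,\qquad 1+\mathrm{sp}(h)\le H .$$

Every weakly communicating MDP has such a solution, and $g\in[0,1]$ is its optimal gain (Puterman, 1994). If the diameter is $D$, then $H=D+1$ is admissible (Bartlett and Tewari, 2009).

Normalize $\max h=0$, and let $\pi^*$ attain the maxima above. Define

$$\Delta(z)=g+h(s)-r(z)-P_zh\in[0,H],\qquad \sigma^2(z)=1+\mathrm{Var}_zh\le H^2 .$$

**Lemma 2.2.** Every learner satisfies $\mathrm{Reg}(T)\le\mathbb E\sum_t\Delta(z_t)+H$. Moreover, for every $z$,

$$\sigma^2(z)\le 3H+P_zh^2-h(s)^2. \tag{1}$$

### 2.2 Why not MOSS alone?

This subsection is motivation only. MOSS can afford to underestimate the best arm because that arm is fixed in advance, so only its expected shortfall matters. Without resets, the relevant optimal actions depend on where the learner is, and this depends on its errors.

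For example, take a ring of states with two actions each. The better action occasionally moves to the next state, while the worse one never moves. The learner travels until it reaches a state whose better action it underestimates, and it then stays there. Its loss is governed by the largest of $S$ shortfalls. Raising all bonuses prevents this but restores a logarithm, so we raise them only where needed.

## 3 Infrequent re-solving with exploration levels

We assume $T\ge HS^2A$. For smaller $T$, any fixed policy satisfies our bounds.

### 3.1 Terminology and preliminaries

Set

$$\varepsilon=\sqrt{Hn/T}\le1,\qquad \tau=H/\varepsilon,\qquad Q=\frac{\tau^2}{S^2H^2}=\frac{T}{HS^3A},$$

$$\iota=5\log T,\qquad J=\lceil\log_2\iota\rceil+2,\qquad \Lambda=2^{J+3}H,\qquad \eta=\varepsilon/\Lambda,\qquad U=16S\iota\Lambda .$$

Then $\varepsilon T=n\tau=\sqrt{HSAT}$ and $32\iota H\le\Lambda\le64\iota H$.

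**Re-solving schedule.** The *checkpoints* are

$$N_0=1,\qquad N_{k+1}=\Big\lceil 2N_k\max\{1,(Q/N_k)^{1/12}\}\Big\rceil . \tag{2}$$

The ratio $Q/N_k$ thus follows a power recursion, as the remaining horizon does in Z. Chen (2026). When the play count of $z$ reaches $N_k$, we compute its empirical mean reward $\hat r(z)$ and next-state law $\hat P_z$, and we set $N(z)=N_k$. These values stay fixed until its next checkpoint. Let $\hat V_zf$ be the variance of $f$ under $\hat P_z$.

**Optimistic backups.** For each *level* $j\in\{0,\dots,J\}$, define

$$B_{j,z}f=\hat r(z)+\hat P_zf+\min_{0<\theta\le 1/(24\Lambda)}\Big\{\theta(1+\hat V_zf)+\frac{\sqrt{8^j\tau/\theta}}{N(z)}\Big\}+\frac U{N(z)} . \tag{3}$$

If $z$ has never been played, set $B_{j,z}f=+\infty$.

**Planning for a target.** Given a *target* gain $\rho$, let

$$(\mathcal T_jf)(s)=\mathrm{clip}_{[-\Lambda,0]}\Big(\frac{\max_aB_{j,(s,a)}f-\rho}{1+\eta}\Big).$$

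Iterate $\mathcal T_j$ from $f=0$, and let $f_j$ be the first iterate with $\|f-\mathcal T_jf\|_\infty\le\varepsilon$. A very negative $f_j(s)$ indicates that level $j$ cannot meet the target from $s$.

**Level selection.** Put $f_{J+1}=0$ and $c_j=\frac\Lambda2(1-2^{-j})$. Define

$$F(s)=\max_{0\le j\le J+1}\{f_j(s)-c_j\}\in[-\Lambda/2,0],$$

and let $\ell(s)$ be the smallest maximizer. The artificial level $J+1$ signals that the target should be abandoned.

### 3.2 Algorithm

> **Algorithm 1.** Initialize $\rho\leftarrow1$ and the records $L(s)\leftarrow0$. In round 1, and after every round in which a pair reaches a checkpoint, *re-solve* as follows.
>
> 1. Compute $f_0,\dots,f_J$ and $\ell$ from the current estimates and target.
> 2. Set $L(s)\leftarrow\max\{L(s),\ell(s)\}$ for all $s$.
> 3. If some $L(s)=J+1$, or if $\sum_s256^{L(s)}>2S$, then set $\rho\leftarrow\rho-\varepsilon$ and $L\leftarrow0$, and return to step 1.
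> 4. Until the next re-solve, play a fixed action $\pi(s)\in\arg\max_aB_{\ell(s),(s,a)}f_{\ell(s)}$ at each state $s$.

**Proposition 3.1.** On every sample path, the following hold.

1. Each $B_{j,z}$ commutes with adding constants and is monotone on the box $\mathcal B=[-2\Lambda,0]^S$.
2. Each $f_j$ with $j\le J$ is found within $S\Lambda/\varepsilon+1$ iterations and satisfies
$$f_j(s)<0\ \Longrightarrow\ (1+\eta)f_j(s)\ge\max_aB_{j,(s,a)}f_j-\rho, \tag{4}$$
$$f_j(s)\ge-\Lambda/2\ \Longrightarrow\ f_j(s)\le\max_aB_{j,(s,a)}f_j-\rho+2\varepsilon. \tag{5}$$
3. The target stays in $(-\varepsilon,1]$.
4. The number $M$ of re-solves is at most $CSA\log(2SH\log_2T)$.

In particular, the algorithm uses a number of arithmetic operations polynomial in $S$, $A$ and $T$.

### 3.3 Performance

**Theorem 3.2 (Regret without logarithmic factors).** Under Assumption 2.1, Algorithm 1 satisfies

$$\mathrm{Reg}(T)\le C\sqrt{HSAT}+CHS^2A\log^6T .$$

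## 4 Optimality

**Regret.** Theorem 5 of Jaksch et al. (2010) states the following. For integers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with $S$ states, $A$ actions and diameter $D$. Combining this with Theorem 3.2 at $H=D+1$ settles the rate.

**Corollary 4.1.** Let $S,A,D$ be as above, and let $T\ge(D+1)S^3A\log^{12}T$. The minimax expected regret over MDPs of diameter at most $D$ lies between $0.015\sqrt{DSAT}$ and $C\sqrt{DSAT}$. The same holds over weakly communicating MDPs of bias span at most $D$.

**Policy changes.** Now consider learners that deploy deterministic stationary policies and may change them at any time.

**Proposition 4.2.** Let $S(A-2)\ge4$, $H\ge1+\lceil\log_2S\rceil$ and $\Gamma\ge1$. Suppose such a learner has regret at most $\Gamma\sqrt T$ on every MDP satisfying Assumption 2.1. Then, on one of these MDPs, its expected number of policy changes is at least

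$$\frac{S(A-2)}4\Big\lfloor\log_2\frac{\log T}{2\log(34\Gamma)}\Big\rfloor .$$

Take $\Gamma=C\sqrt{HSA}$ and let $T$ grow. The bound then matches Proposition 3.1(4) up to a universal constant.

## 5 Conclusion

After a polynomial burn-in, the minimax regret of average-reward reinforcement learning has order $\sqrt{HSAT}$. A sparse re-solving schedule attains this rate with doubly logarithmically many policy changes per pair. State-dependent exploration levels keep the learner from being trapped by its own estimation errors. Whether the same guarantee is possible without knowing $H$ remains open.

## Appendix A: Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2.2

Sum $g-r(z_t)=\Delta(z_t)+P_{z_t}h-h(s_t)$ over $t$ and take expectations. The terms in $h$ telescope, which gives the first claim. For the second, write

$$\mathrm{Var}_zh=P_zh^2-h(s)^2+(P_zh-h(s))(-P_zh-h(s)).$$

In the product, the first factor is at most $g-r(z)\le1$ and the second lies in $[0,2H]$. ∎

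### A.2 Proof of Proposition 3.1

**Monotonicity.** The partial derivative of $\hat P_zf+\theta\hat V_zf$ in $f(s')$ is

$$\hat P_z(s')\big[1+2\theta(f(s')-\hat P_zf)\big].$$

It is nonnegative on $\mathcal B$ when $\theta\le1/(24\Lambda)$. Minimizing over $\theta$ preserves monotonicity. Adding a constant to $f$ does not change $\hat V_zf$.

**Iteration.** Since $\mathcal T_j0\le0$, the iterates decrease. Each step before termination lowers some coordinate by more than $\varepsilon$, which bounds the number of steps. At termination, $f_j-\varepsilon\le\mathcal T_jf_j\le f_j$.

If $f_j(s)<0$, the upper clip is inactive at $s$, and (4) follows. If $f_j(s)\ge-\Lambda/2$, the lower clip is inactive, so

$$(1+\eta)(\mathcal T_jf_j)(s)\le\max_aB_{j,(s,a)}f_j-\rho.$$

Now $\eta\,\mathcal T_jf_j\ge-\varepsilon$ gives (5).

**Target.** If $\rho\le0$, then $\mathcal T_j0=0$ for every $j$. All levels and records are then zero, and step 3 does not fire.

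**Number of re-solves.** Put $x_k=Q/N_k$, so that $x_0\le T$. While $x_k>1$, we have $\log_2x_{k+1}\le\frac{11}{12}\log_2x_k-1$. Hence at most $C\log(2\log_2T)$ checkpoints lie below $Q$.

A pair played $T_z$ times reaches at most $1+\log_2(1+T_z/Q)$ further checkpoints. By concavity, these numbers sum to at most $n+n\log_2(1+HS^2)$. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Analytical setup

Give each pair an independent i.i.d. sequence of outcomes, which are revealed as it is played. The estimates at every checkpoint are then defined whether or not it is reached. Throughout, $k$ ranges over the indices with $N_k\le T$. We drop the arguments $z$ and $k$ when they are clear.

At checkpoint $N=N_k$, let $e=\hat r-r+(\hat P-P)h$. This is an average of $N$ centered variables, each bounded by $H$ and of variance at most $2\sigma^2$. Let $\chi$ be the least $x\ge0$ such that

$$|e|\le2\sigma\sqrt{x/N}+Hx/N,$$

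and put $\xi_k(z)=2\sqrt\chi$. Bernstein's inequality gives $\mathbb P(\chi>x)\le2\exp(-x)$. Thus every fixed moment of $\xi_k(z)$ is bounded by a universal constant.

Let $\mathcal G$ be the event that, for all $z$, $k$ and $s'$,

$$\chi\le\iota,\qquad|\hat P(s')-P(s')|\le\sqrt{2P(s')\iota/N}+\iota/N. \tag{6}$$

Bernstein's inequality and $S^2A\le T$ give $\mathbb P(\mathcal G^c)\le4T^{-3}\le1/T$.

Define the deterministic numbers $y_k(z)=\big(\tau/(\sigma\sqrt{N_k})\big)^{1/3}$. They satisfy

$$\frac{\sigma}{\sqrt N}=\frac{\sigma^2}\tau y^3,\qquad \beta_j:=\Big(\frac{8^j\sigma^2\tau}{N^2}\Big)^{1/3}=\frac{\sigma^2}\tau2^jy^4,\qquad y_{k+1}\le2^{-1/6}y_k. \tag{7}$$

Finally, for $|\lambda|\le2/(3H)$, define the tilted bias $h_\lambda=h-\lambda h^2$. Direct substitution gives

$$r+Ph_\lambda-h_\lambda(s)-(g+3H\lambda)=-\Delta-\lambda\big(3H+Ph^2-h(s)^2\big). \tag{8}$$

By (1), the last bracket is at least $\sigma^2$. Tilting thus converts a uniform shift of the target into a margin proportional to $\sigma^2(z)$.

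### B.2 Common analytical ingredients

Put $U'=2U+\sqrt{24\Lambda8^J\tau}$.

**Lemma B.1.** On $\mathcal G$, let $z$ have been played, and let $f\in\mathcal B$, $j\le J$ and $|\lambda|\le2/(3H)$. Write

$$W=\frac{\mathrm{Var}_z(f-h_\lambda)}{3\Lambda}+\frac{|\lambda|\sigma^2}2.$$

Then

$$\beta_j-\frac{\xi\sigma}{\sqrt N}-W\ \le\ B_{j,z}f-r-Pf\ \le\ 4\beta_j+\frac{\xi\sigma}{\sqrt N}+\frac{U'}N+W .$$

*Proof.* Let $u=f-h$ and $\theta_0=1/(24\Lambda)$. Note that $\mathrm{sp}(f)\le2\Lambda$ and $\mathrm{sp}(u)\le3\Lambda$.

**Step 1: the estimation error.** Center $u$ at $Pu$. Then (6) and Cauchy–Schwarz give

$$|(\hat P-P)u|\le\sqrt{2S\iota\,\mathrm{Var}\,u/N}+3S\iota\Lambda/N\le\theta_0\mathrm{Var}\,u+15S\iota\Lambda/N .$$

Adding the bound on $e$,

$$|\hat r+\hat Pf-r-Pf|\le\frac{\xi\sigma}{\sqrt N}+\theta_0\mathrm{Var}\,u+\frac{15S\iota\Lambda+H\iota}N. \tag{9}$$

**Step 2: the empirical variance.** By (6), $|\hat P(s')-P(s')|\le P(s')/2+2\iota/N$. A variance is the smallest mean squared distance to a constant, so

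$$\hat Vf\le\tfrac32\mathrm{Var}f+8S\iota\Lambda^2/N,\qquad \mathrm{Var}f\le2\hat Vf+16S\iota\Lambda^2/N.$$

The variance of a sum of two terms is at most twice the sum of their variances. Hence

$$\frac{\sigma^2}4-\frac{\mathrm{Var}\,u}2-\frac{8S\iota\Lambda^2}N\ \le\ 1+\hat Vf\ \le\ 3\sigma^2+3\mathrm{Var}\,u+\frac{8S\iota\Lambda^2}N .$$

**Step 3: the bonus.** Let $b$ be the minimum in (3). For every $\theta>0$, the AM–GM inequality gives $\theta\sigma^2/4+\sqrt{8^j\tau/\theta}/N\ge\beta_j$. For an upper bound, take $\theta=\min\{\theta_0,\beta_j/\sigma^2\}$. Together with Step 2, these give

$$\beta_j-\frac{\theta_0}2\mathrm{Var}\,u-\frac{S\iota\Lambda}{3N}\ \le\ b\ \le\ 4\beta_j+3\theta_0\mathrm{Var}\,u+\frac{S\iota\Lambda}{3N}+\frac{\sqrt{8^j\tau/\theta_0}}N .$$

Combine this with (9) and $15S\iota\Lambda+H\iota+S\iota\Lambda/3\le U$. This proves the lemma with $4\theta_0\mathrm{Var}\,u=\mathrm{Var}\,u/(6\Lambda)$ in place of $W$.

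**Step 4: the tilt.** Squaring is $2H$-Lipschitz on $[-H,0]$, so $\mathrm{Var}(h^2)\le4H^2\sigma^2$. Therefore

$$\frac{\mathrm{Var}\,u}{6\Lambda}\le\frac{\mathrm{Var}(f-h_\lambda)}{3\Lambda}+\frac{4\lambda^2H^2\sigma^2}{3\Lambda}\le W.\qquad∎$$

The remaining variance term is absorbed by the convex function $\varphi(x)=x+x^2/\Lambda$. On $[0,\Lambda]$, it satisfies $1\le\varphi'\le3$, $\varphi\le2\Lambda$ and $x\le\varphi(x)\le x\varphi'(x)$.

**Lemma B.2.** Let $w$ take values in $[0,\Lambda]$, and let $\alpha,\alpha'\ge0$. If

$$P_zw-w(s)\ge\alpha-\alpha'-\frac{\mathrm{Var}_zw}{3\Lambda},$$

then $P_z\varphi(w)-\varphi(w(s))\ge\varphi'(w(s))\,\alpha-3\alpha'$.

*Proof.* We have $P_z\varphi(w)=\varphi(P_zw)+\mathrm{Var}_zw/\Lambda$. By convexity, $\varphi(P_zw)\ge\varphi(w(s))+\varphi'(w(s))(P_zw-w(s))$. Substitute the hypothesis and use $\varphi'\le3$. ∎

### B.3 Stability of the target

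**Lemma B.3.** There is a random variable $Y\ge1$ with $\mathbb EY\le C$ such that, on $\mathcal G$, every target satisfies $\rho>g-(Y+1)\varepsilon$.

*Proof.* **Step 1: the shortfall of one pair.** Define

$$\zeta_j(z)=\max_k\,(2^jy_k)^3(\xi_k-2^jy_k)_+ .$$

By (7), at every checkpoint,

$$\xi\sigma/\sqrt N-\beta_j\le8^{-j}\zeta_j\,\sigma^2/\tau. \tag{10}$$

For $x>0$, we have $x^3(\xi-x)_+\le(\xi+\xi^5)\min\{x^3,1/x\}$. The values $x=2^jy_k$ decrease at least geometrically in $k$, so these minima sum to at most $C$. Minkowski's inequality gives $\mathbb E\zeta_j(z)^4\le C$. On $\mathcal G$, we also have $\zeta_j(z)\le\max_k\xi_k^4\le16\iota^2$.

**Step 2: a lower bound on $f_j$.** Work on $\mathcal G$. Consider any execution of step 1 of the algorithm with $\rho=g-q\varepsilon$ and $q\ge1$. Take $\lambda=-q/(3\tau)$, so that $\rho=g+3H\lambda$. Since $q\varepsilon\le2$, this $\lambda$ is admissible, and $h_\lambda$ takes values in $[-H,0]$.

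Fix $j\le J$, and let $w=(h_\lambda-f_j)_+$, which takes values in $[0,\Lambda]$. Suppose $w(s)>0$, and put $z=(s,\pi^*(s))$. Then $f_j(s)<0$, so (4) applies and $z$ has been played.

We have $f_j\ge h_\lambda-w$, and $h_\lambda-w\in\mathcal B$. Apply (4), monotonicity, Lemma B.1, (10), and (8) with $\Delta(z)=0$. This gives

$$(1+\eta)f_j(s)\ge h_\lambda(s)-P_zw-\frac{\mathrm{Var}_zw}{3\Lambda}-X(z),\qquad X(z):=\frac{\sigma^2}\tau\Big(8^{-j}\zeta_j-\frac q6\Big)_+ .$$

The left side is at most $h_\lambda(s)-(1+\eta)w(s)$, because $h_\lambda\le0$. Lemma B.2 with $\alpha=\eta w(s)$ and $\alpha'=X(z)$ now yields

$$(1+\eta)\varphi(w(s))\le P_z\varphi(w)+3X(z). \tag{11}$$

This also holds, trivially, when $w(s)=0$.

Let $d_s(z)=\eta\sum_{t\ge1}(1+\eta)^{-t}\,\mathbb P^{\pi^*}(z_t=z\mid s_1=s)$. This is a deterministic probability distribution on pairs. Iterating (11) along $\pi^*$, with $X$ held fixed, gives

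$$w(s)\le\frac3\eta\sum_zd_s(z)X(z)=3\Lambda\sum_zd_s(z)\frac{\sigma^2(z)}H\Big(8^{-j}\zeta_j(z)-\frac q6\Big)_+ .$$

**Step 3: high levels require a large shortfall.** If $\ell(s)>j$, then $f_j(s)<c_j-c_{j+1}=-2^{-j-2}\Lambda$. Since $h_\lambda\ge-H\ge-2^{-j-3}\Lambda$, it follows that $w(s)>2^{-j-3}\Lambda$. Hence

$$\sum_zd_s(z)\frac{\sigma^2(z)}H\Big(8^{-j}\zeta_j(z)-\frac q6\Big)_+>\frac{2^{-j}}{24}. \tag{12}$$

Condition (12) does not depend on the round. It therefore holds whenever the record at this target satisfies $L(s)>j$.

For $j=J$, condition (12) is impossible, because $8^{-J}\zeta_J\le1/(4\iota)\le1/6$. So no record equals $J+1$.

**Step 4: the budget.** Define

$$\Psi_j(s)=\sum_zd_s(z)\frac{\sigma^2(z)}H\zeta_j(z)^4,\qquad Y=1+\frac{256\cdot5184}S\sum_s\sum_{j=0}^J8^{-j}\Psi_j(s).$$

By (1) and summation by parts, $\sum_zd_s(z)\sigma^2(z)\le3H+\eta H^2\le4H$. Step 1 then gives $\mathbb EY\le C$.

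Since $(x-q/6)_+\le(6/q)^3x^4$ for $x\ge0$, condition (12) implies

$$\mathbf 1\{L(s)>j\}\le5184\cdot2^{-11j}q^{-3}\Psi_j(s).$$

Therefore

$$\sum_s256^{L(s)}\le S+\sum_s\sum_{j=0}^J256^{j+1}\mathbf 1\{L(s)>j\}\le S+\frac{S(Y-1)}{q^3}.$$

If $q\ge Y$, this is at most $2S$, so the target is never abandoned. Targets start at $1\ge g$ and fall in steps of $\varepsilon$, which proves the lemma. ∎

### B.4 The loss in one round

Let $\rho_t$ and $F_t$ be those of the policy used in round $t$, and let $\ell_t$ be the level of $s_t$. Set

$$i_t=\frac{(\rho_t-g)_+}\varepsilon,\qquad\lambda_t=\frac{i_t}{3\tau}\in\Big[0,\frac1{3H}\Big],\qquad w_t=F_t-h_{\lambda_t}+\frac\Lambda2 .$$

On every sample path, $w_t$ takes values in $[0,\Lambda]$. It is determined by the past and changes only at re-solves.

Write $m_j=2^{j+2}$. Call round $t$ *charged* if $i_t<6m_{\ell_t}^5$. Let $\mu(s)$ be the largest $m_{\ell_t}$ over the charged rounds with $s_t=s$, or $1$ if there are none. Finally, put $\omega(y)=\min\{y^5,y^8\}$.

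**Lemma B.4.** On $\mathcal G$, if $z_t$ has been played before round $t$, then

$$\Delta(z_t)\le P_{z_t}\varphi(w_t)-\varphi(w_t(s_t))+3(Y+3)\varepsilon+\frac{3U'}N+\frac{3\sigma^2}\tau\Big[2+\big(\xi+\xi^3+\mu(s_t)^2\big)\omega(y)\Big]. \tag{13}$$

Here $N,\sigma,\xi,y$ refer to the current checkpoint of $z_t$. Moreover, $\sum_s\mu(s)^2\le CSY$ on $\mathcal G$.

*Proof.* We drop the index $t$.

**Step 1: one potential serves all levels.** We have $f_\ell(s)=F(s)+c_\ell\ge-\Lambda/2$, so (5) applies. Also $f_\ell-c_\ell\le F$, and both functions lie in $\mathcal B$. Since the action is greedy,

$$F(s)\le B_{\ell,z}(f_\ell-c_\ell)-\rho+2\varepsilon\le B_{\ell,z}F-\rho+2\varepsilon .$$

Lemma B.3 gives $\rho\ge g+3H\lambda-(Y+1)\varepsilon$. Substituting Lemma B.1, (7) and (8), we obtain

$$Pw-w(s)\ge\Delta-(Y+3)\varepsilon-\frac{U'}N-\frac{\sigma^2}\tau\Big[\xi y^3+\Big(m_\ell y^4-\frac i6\Big)_+\Big]-\frac{\mathrm{Var}\,w}{3\Lambda}.$$

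**Step 2: the bracket.** Treating $y\ge1$ and $y<1$ separately gives

$$\xi y^3\le1+(\xi+\xi^3)\omega(y),\qquad m_\ell y^4\le1+m_\ell^2\,\omega(y).$$

In a charged round, $m_\ell\le\mu(s)$. In an uncharged round, $m_\ell y^4-i/6$ is positive only if $y>m_\ell$, and it is then at most $y^5=\omega(y)$. In both cases, Lemma B.2 with $\alpha=\Delta$ gives (13).

**Step 3: charged rounds.** A charged round of level $j$ has its target in $\big(g-(Y+1)\varepsilon,\ g+6m_j^5\varepsilon\big)$. This interval contains at most $Y+2+6m_j^5$ targets.

For each target, consider the last policy deployed with it. The records at that time passed the test in step 3, and they dominate all levels deployed with that target. So at most $2S\cdot256^{-j}$ states ever use level $j$ with it. Hence

$$\sum_s\mu(s)^2\le S+\sum_{j\ge0}m_j^2\,(Y+2+6m_j^5)\,2S\cdot256^{-j}\le CSY,$$

because $m_j^7=2^{14}\cdot128^j$. ∎

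### B.5 The cost of stale estimates

**Lemma B.5.** For every pair,

$$\sum_kN_{k+1}\frac{\sigma^2}\tau\omega(y_k)\le C\tau,\qquad\sum_kN_{k+1}\frac{U'}{N_k}\le C(\tau+SH\iota^6).$$

*Proof.* Since $\sigma\le H$, we have $Q/N_k\le y_k^6$. Thus (2) gives $N_{k+1}\le3N_k\max\{1,\sqrt{y_k}\}$. Also $N_k\sigma^2/\tau=\tau y_k^{-6}$.

The $k$th term of the first sum is therefore at most $3\tau y_k^{-1/2}$ if $y_k\ge1$, and at most $3\tau y_k^2$ otherwise. By (7), both parts are dominated by convergent geometric series.

For the second sum, (2) gives $\sum_kN_{k+1}/N_k\le C(Q^{1/12}+\iota)$. Using $\tau=SH\sqrt Q$ and $2^J\le8\iota$, we get $U'\le C\iota^2SH(1+Q^{1/4})$. By Young's inequality, the product of these two bounds is at most

$$CSH\big(\iota^3+\iota^3Q^{1/4}+\iota^2Q^{1/3}\big)\le CSH\big(\sqrt Q+\iota^6\big).\qquad∎$$

### B.6 Finishing the proof

In a round not covered by Lemma B.4, we use the trivial bound

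$$\Delta(z_t)\le P_{z_t}\varphi(w_t)-\varphi(w_t(s_t))+3\Lambda.$$

The expected number of such rounds is at most $n+T\,\mathbb P(\mathcal G^c)\le n+1$. Now sum over all rounds and take expectations.

**Potential terms.** These appear in every round, without any indicator. In expectation, $P_{z_t}\varphi(w_t)$ may therefore be replaced by $\varphi(w_t(s_{t+1}))$. The sum then telescopes between re-solves and is at most $2\Lambda M\le CHn\iota^2$.

**Target terms.** These contribute at most $3T\varepsilon(\mathbb EY+3)\le C\varepsilon T$.

**Variance terms.** By (1), $\mathbb E\sum_t\sigma^2(z_t)\le3HT+H^2\le4HT$. The terms $6\sigma^2/\tau$ thus contribute at most $24\varepsilon T$.

**Checkpoint terms.** A pair is played at most $N_{k+1}$ times with the estimates of checkpoint $k$. The weights in Lemma B.5 are deterministic, and $\mathbb E(\xi_k+\xi_k^3)\le C$. With the bound on $\sum_s\mu(s)^2$, the remaining terms contribute at most

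$$Cn(\tau+SH\iota^6)+CA\tau S\,\mathbb EY\le C(n\tau+nSH\iota^6).$$

Since $\varepsilon T=n\tau=\sqrt{HSAT}$, Lemma 2.2 completes the proof. ∎

## Appendix C: Proof of Proposition 4.2

**The instances.** The states are the residues modulo $S$. Two actions give reward zero and move from $s$ to $2s$ and to $2s+1$. The diameter is thus at most $\lceil\log_2S\rceil$, so Assumption 2.1 holds.

The other $K=S(A-2)$ pairs, called arms, are self-loops with Bernoulli rewards. In the null instance, all their means are $1/2$. A deterministic stationary policy that pulls an arm keeps pulling it. Pulling $\kappa$ distinct arms within a window therefore requires at least $\kappa-1$ policy changes inside that window.

**One window.** Let $t\ge1$ and $t'=t+\lceil32\Gamma\sqrt{Tt}\rceil\le T$. Fix an arm, and let $E$ be the event that it is not pulled in $(t,t']$. In the alternative instance, raise its mean by $\delta=1/(8\sqrt t)$. The regret guarantee gives

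$$\delta(t'-t)\,\mathbb P_{\rm alt}(E)\le\Gamma\sqrt T,$$

so $\mathbb P_{\rm alt}(E)\le1/4$.

The KL divergence between the two laws of the first $t$ rounds is at most $4\delta^2t$. By Pinsker's inequality, their total variation distance is at most $1/4$. Given these rounds, $E$ has the same conditional probability in both instances, because the instances agree until the arm is pulled. Hence $\mathbb P_{\rm null}(E)\le1/2$.

Under the null instance, the window thus contains at least $K/2-1\ge K/4$ policy changes in expectation.

**Many windows.** Start at $t_0=1$ and apply the map $t\mapsto t'$ repeatedly. While $t_j\le T$, we have $t_{j+1}\le34\Gamma\sqrt{Tt_j}$. By induction, $t_j\le(34\Gamma)^2T^{1-2^{-j}}$. This is at most $T$ whenever $2^j\le\log T/(2\log(34\Gamma))$. Summing over these disjoint windows proves the proposition. ∎
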